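\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{\bf Sharp length bound and asymptotically exact causal bootstrap in stratified randomized experiments with tail index below two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for the sample average treatment effect are usually conservative, because the coupling of the two potential outcomes is not identified. We show that this conservativeness can be removed when the outcomes are attracted to a stable law of index below two. We study stratified and paired experiments whose finite population consists of independently drawn units or pairs, and we average coverage over that draw. First, we bound the asymptotic expected length of every valid interval from below. The least favorable coupling is independence, in place of the co-monotonic coupling of the finite-variance theory. Second, we construct a causal bootstrap that imputes about $k$ extreme missing outcomes in each tail. If $k$ grows slowly enough, its coverage tends to the nominal level uniformly over all couplings, and its length attains the bound in probability. The same procedure is valid uniformly across tail index two, up to an error that vanishes with growing $k$. For large strata with more than two moments, it reduces to the sharp variance interval. Third, for paired and completely randomized experiments with index below two, we prove that every interval of the optimal order of length that is asymptotically randomization-exact under no effect undercovers for some other couplings. Hence no studentization makes such an interval valid under heterogeneous effects.
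\end{abstract}

\section{Introduction}

In a randomized experiment, each unit reveals one of its two potential outcomes. Their joint distribution is therefore not identified, and neither is the variance of the difference-in-means estimator. Since \citet{neyman}, inference for the sample average treatment effect has relied on upper bounds for that variance. \citet{robins} and \citet{agl} found the sharp bound, which is attained when the potential outcomes are co-monotonic. \citet{im} built a causal bootstrap on this least favorable coupling. \citet{yzl} carried both ideas to stratified experiments, and proposed a second bootstrap for paired experiments that imputes a constant effect.

One aim of these methods is reliable inference for outcomes such as medical spending, where a few units account for much of the total. \citet{yzl} found numerically that their paired bootstrap improves on the normal approximation for heavy-tailed outcomes, and left the theoretical comparison open. \citet{brennan}, on the other hand, observed undercoverage of causal bootstraps on heavy-tailed data. The closest theoretical work is \citet{ckw}. They describe the limits of studentized statistics when a few units dominate, and bound the coverage of the Wald interval; for balanced allocation and nominal level $0.95$, their general guarantee is about $0.42$. Other approaches restrict the form of the effects \citep{athey}, change the estimand \citep{caughey}, or require known bounds on the outcomes \citep{freidling,sandoval}. To our knowledge, the shortest valid interval for the sample average effect with infinite variance and unrestricted effects has not been determined. We determine it when the population is drawn from laws in stable domains of attraction, with coverage averaged over the draw.

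Our first contribution is a lower bound on the length of every valid interval (Theorem~\ref{thm:lower}). The total effect is an observed sum plus a missing sum. The law of the missing sum does not depend on the coupling, and the bound is the length of its shortest prediction interval. It applies even to an analyst who knows the marginal laws and needs validity only under the independent coupling.

Our second and main contribution is a causal bootstrap that attains this bound and is \emph{asymptotically exact under all couplings at once} (Theorem~\ref{thm:main}). This holds when the smallest tail index is below two and the tuning parameter grows slowly enough. It covers infinite means, unequal tails in the two arms, pairs, and strata of any size with a bounded number of distinct treated fractions. The procedure does not need to be told whether the variance is finite. Its coverage guarantee is uniform over a class containing light tails and Pareto-type tails on both sides of index two (Theorem~\ref{thm:uniform}).

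Our third contribution settles the comparison raised by \citet{yzl} for tail index below two. Under constant effects, their paired bootstrap estimates the randomization distribution consistently and the normal approximation does not (Theorem~\ref{thm:pair}). However, this very accuracy forces undercoverage under some heterogeneous effects, for their interval and for any other of the same order of length (Theorem~\ref{thm:imposs}). Under moment conditions, studentized randomization tests are both exact for the sharp null and asymptotically valid for the weak null \citep{wuding,cohen}. Theorem~\ref{thm:imposs} shows that intervals of the optimal order cannot combine these two properties below index two. It also shows that, at this order of length, averaging coverage over the population cannot be avoided.

Several ingredients come from earlier work. Treating a sample effect as a prediction target goes back to \citet{rubin} and \citet{robins}; see also \citet{sekhon}. Separating the extreme terms of a sum from the rest is classical \citep{chm}, and \citet{mueller19} approximates a sum by a normal variable plus Pareto extremes. Fitted Pareto tails are used to infer a population mean by \citet{peng}, \citet{johansson} and \citet{mueller20}, and inside a bootstrap by \citet{df}. Those papers have no unidentified coupling. Here the quantity to be predicted may depend on the data in an arbitrary and unknown way, and controlling that dependence is the main task.

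Section~\ref{sec:set} describes the setting. Section~\ref{sec:bound} gives the lower bound, and Section~\ref{sec:boot} the bootstrap that attains it. Section~\ref{sec:const} treats constant-effect imputation, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material at the end of the paper.

\section{Stratified Randomized Experiments with Heavy Tails}\label{sec:set}

Unit $i=1,\dots,n$ has potential outcomes $Y_i(1)$ and $Y_i(0)$. The units form $M$ strata. Each stratum is completely randomized, independently of the others, with at least one unit in each arm. The target is $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$, and $\hat\tau$ is the difference in means weighted by stratum size. Fix a level $\alpha\in(0,1/2)$, and let $z$ be the $1-\alpha/2$ standard normal quantile.

The potential outcomes are drawn once, independently across strata and independently of the assignment. The strata are divided into known \emph{groups}, each of one of two kinds.
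\begin{itemize}
\item A \emph{unit group} consists of strata of any sizes with a common treated fraction. Within a stratum, the vectors $(Y_i(1),Y_i(0))$ are independent and identically distributed (i.i.d.).
\item A \emph{pair group} consists of strata of size two. The two units of a pair are exchangeable and may be arbitrarily dependent.
\end{itemize}
The laws may differ from stratum to stratum. A large stratum can be a group by itself.

An \emph{element} is a unit of a unit group or a pair of a pair group. Its potential outcomes split into two \emph{halves}, exactly one of which is observed. For a unit, the halves are $Y_i(1)$ and $Y_i(0)$, with \emph{values} $Y_i(1)$ and $-Y_i(0)$. For a pair $\{i,j\}$, they are $(Y_i(1),Y_j(0))$ and $(Y_j(1),Y_i(0))$, with values $Y_i(1)-Y_j(0)$ and $Y_j(1)-Y_i(0)$. Write $X_b$ and $X_b'$ for the observed and the missing value of element $b$. Then
\begin{equation}\label{eq:split}
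n\tau=S+S',\qquad S=\sum_bX_b,\qquad S'=\sum_bX_b'.
\end{equation}

\begin{definition}[Coupling]
Given the marginal laws of the halves, a coupling specifies the joint law of the two halves of an element in each stratum, subject to exchangeability for pairs. It may depend on $n$. The independent coupling makes the two halves independent.
\end{definition}

The law of the observed data is the same under all couplings. So is the law of $S'$. Their joint law is not. For an interval $I_n$ computed from the data, define the \emph{randomization error rate}
\[
r_n=\pr(\tau\notin I_n\mid\text{all potential outcomes}).
\]
By \emph{coverage} we mean $\pr(\tau\in I_n)=1-E(r_n)$. The target is always the effect in the realized population, which exists even if the outcomes have no mean.

Elements are sorted into \emph{types} $\ell$, and each type has a partner $\ell'$. The treated units and the control units of a unit group are two types, partners of each other. The pairs of a pair group are one type, its own partner. Let $N_\ell$ be the number of elements of type $\ell$, let $w_\ell=N_{\ell'}/N_\ell$, and let $\ell(b)$ be the type of $b$. Then $n\hat\tau=\sum_b(1+w_{\ell(b)})X_b$. Let $F_\ell$ be the average, over elements of type $\ell$, of the laws of $X_b$ given the assignment, and let $W_\ell\sim F_\ell$. Since the treated fraction is constant within a group, $F_\ell$ is also the average law of $X'_b$ over elements of type $\ell'$.

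Throughout, $C\ge2$ is a fixed constant that no procedure uses.

\begin{condition}\label{c:size}
$N_\ell\ge n/C$ for every type $\ell$.
\end{condition}

\begin{condition}\label{c:doa}
The types and the laws $F_\ell$ do not depend on $n$. Each $F_\ell$ is in the domain of attraction of a nondegenerate stable law with index $\kappa_\ell\in[1/C,2]$. The laws of all the $X_b$ form a tight family.
\end{condition}

Condition~\ref{c:size} bounds the number of types by $C$ and gives $w_\ell\in[1/C,C]$. It does not restrict the number or sizes of the strata in a group. Condition~\ref{c:doa} asks, in essence, that sums of draws from $F_\ell$ have some limit law. Index two is the normal case. We call $\kappa=\min_\ell\kappa_\ell$ the \emph{tail index}.

For uniform statements we need a version of Condition~\ref{c:doa} at a given sample size. A \emph{tail} is a pair $(\ell,\xi)$ with $\xi\in\{+1,-1\}$. For $x>0$ put
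\[
q_{\ell,\xi}(x)=\inf\{y\ge0:N_\ell\,\pr(\xi W_\ell>y)\le x\},
\]
the level exceeded by about $x$ observations. Let $W_\ell^{[x]}$ be $W_\ell$ clipped to $[-q_{\ell,-1}(x),\,q_{\ell,+1}(x)]$, and define
\[
\omega(x)=\sum_\ell N_\ell\,\var\big(W_\ell^{[x]}\big),\qquad s^2=\omega(1).
\]
The function $\omega$ is nonincreasing, because clipping is $1$-Lipschitz. The number $s$ serves as the scale of $S'$ whether or not variances exist. We drop the subscripts of $q$ when the tail is understood.

\begin{condition}[at an integer level $k\ge2$]\label{c:tail}
We have $s>0$ and $N_\ell\ge k^4$ for all $\ell$. Each tail $(\ell,\xi)$ is of one of two kinds.
\begin{itemize}
\item[(i)] Light: $q(1/k)\le k^{-3}s$.
\item[(ii)] Pareto: $q(1)>0$, and for some $\gamma\in[1/C,C]$,
\[
\big|\log\{q(x)/q(1)\}+\gamma\log x\big|\le k^{-1/2}\qquad(1/k\le x\le k^2).
\]
Moreover, $\pr\{\xi X_b>q(k^2)\}\le k^{-2}$ for every element $b$ of type $\ell$.
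\end{itemize}
\end{condition}

\begin{condition}\label{c:heavy}
For all large $n$, Condition~\ref{c:tail} holds at a level $k=k_n\to\infty$, and $\omega(k)/\omega(1)\to0$.
\end{condition}

Condition~\ref{c:tail} restricts the shape of a law only in the range of its $k^2$ most extreme observations. Its last requirement is automatic when the elements of a type are identically distributed. Condition~\ref{c:heavy} says that the $k$ most extreme values carry almost all of the variation.

\begin{proposition}\label{prop:doa}
Under Conditions~\ref{c:size} and \ref{c:doa}, Condition~\ref{c:tail} holds at each fixed level $k$ for all large $n$. If also $\kappa<2$, then Condition~\ref{c:heavy} holds for every sequence $k_n\to\infty$ that grows slowly enough.
\end{proposition}

\begin{remark}\label{rem:k}
How slowly $k_n$ must grow depends on the marginal laws, and is explicit in the usual cases. In Proposition~\ref{prop:doa}, suppose that the elements of each type are identically distributed. Suppose also that each tail either has a finite moment of some order $p>2$, or satisfies $\pr(\xi W_\ell>y)=cy^{-1/\gamma}\{1+O(y^{-\beta})\}$ for some $c,\gamma,\beta>0$. Then any $k_n\to\infty$ with $k_n=n^{o(1)}$ works, for example $\lceil\log^2n\rceil$. Indeed, $s^2/n$ is bounded away from zero. In the first case $q(1/k)=O\{(kn)^{1/p}\}$, and in the second $q(x)=(cN_\ell/x)^\gamma[1+O\{(x/N_\ell)^{\beta\gamma}\}]$.
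\end{remark}

\section{Sharp Length Bound}\label{sec:bound}

Let $\lambda_n$ be the length of the shortest interval that contains $S'/n$ with probability at least $1-\alpha$. It depends only on the marginal laws and the design. Write $|I|$ for the length of an interval $I$.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that Conditions~\ref{c:size} and \ref{c:heavy} hold. Let $I_n$ be any interval computed from the assignments, stratum labels and observed outcomes. It may be randomized and may use the marginal laws. If $\liminf_n\pr(\tau\in I_n)\ge1-\alpha$ under the independent coupling, then under every coupling
\begin{equation}\label{eq:lower}
\lim_{A\to\infty}\liminf_{n\to\infty}E\min(|I_n|/\lambda_n,A)\ge1 .
\end{equation}
In particular, $\liminf_nE|I_n|/\lambda_n\ge1$.
\end{theorem}

The bound holds at each sequence of marginal laws, with no supremum over a neighborhood. Truncation at $A$ strengthens it and keeps it informative when lengths have infinite mean.

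An oracle who knows the marginal laws attains $\lambda_n$ by \eqref{eq:split}. To imitate the oracle, one must estimate the law of $S'$, including its location, with an error small compared with its spread. With finite variances, the sample mean estimates the location with an error as large as the spread. The correlation of that error with $S'$ is not identified, which is the source of Neyman's conservativeness. Below index two, the spread is governed by a few extreme values, while the location can be learned from many moderately large ones. The next section exploits this difference.

\section{Causal Bootstrap Based on Tail Imputation}\label{sec:boot}

The procedure uses two different couplings. It treats the bulk of the outcomes by the rank-preserving coupling, through a normal approximation. It draws the missing extremes afresh, as the independent coupling prescribes. Choose an integer $k$ with $2\le k<\min_\ell N_\ell$.

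\textbf{1. Fit the tails}: For each tail $(\ell,\xi)$, let $R_1\ge R_2\ge\cdots$ be the ordered values of $\max(\xi X_b,0)$ over elements of type $\ell$. Put $\hat u=\hat u_{\ell,\xi}=R_{k+1}$ and $\hat\gamma=k^{-1}\sum_{j\le k}\log(R_j/\hat u)$ \citep{hill}. If $\hat u=0$, put $\hat\gamma=0$.

\textbf{2. Rank-preserving treatment of the bulk}: For $b$ of type $\ell$, let $\tilde X_b$ be $X_b$ clipped to $[-\hat u_{\ell,-1},\hat u_{\ell,+1}]$, and let $\hat Q_\ell$ be the empirical quantile function of these values. With $U$ uniform on $(0,1)$, compute
\[
\tilde\tau=\frac1n\sum_b\big(X_b+w_{\ell(b)}\tilde X_b\big),\qquad
\hat V=\sum_\ell N_\ell\,\var_U\big\{\hat Q_{\ell'}(1-U)-w_\ell\hat Q_\ell(U)\big\}.
\]

\textbf{3. Impute the missing extremes}: Independently for each tail, draw $K$ from the Poisson law with mean $w_\ell k$, and draw independent uniform variables $U_1,\dots,U_K$. Using each tail's own $\hat u$, $\hat\gamma$ and $R_1$, put
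\[
T^*=\sum_{(\ell,\xi)}\xi\sum_{j=1}^{K}\big\{\min\big(\hat u\,U_j^{-\hat\gamma},\,kR_1\big)-\hat u\big\}.
\]

\textbf{4. Form the interval}: Let $\zeta$ be an independent standard normal variable, and let $\pr^*$ denote probability given the data. Let $\hat J$ be the shortest closed interval, the leftmost in case of ties, such that
\[
\pr^*(T^*+v^{1/2}\zeta\in\hat J)\ge1-\alpha\quad\text{for all }0\le v\le\hat V.
\]
Report $\hat I=\tilde\tau+\hat J/n$.

The cap $kR_1$ in Step 3 is asymptotically inactive for a Pareto tail. It keeps the imputed values negligible for a light tail, however poor the Pareto fit. The range of $v$ in Step 4 covers every variance that the bulk can have.

\begin{theorem}[Exactness and efficiency]\label{thm:main}
Under Conditions~\ref{c:size} and \ref{c:heavy},
\[
\sup_{\text{couplings}}\big|\pr(\tau\in\hat I)-(1-\alpha)\big|\to0,
\qquad |\hat I|/\lambda_n\to1\ \text{ in probability}.
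\]
Thus $\hat I$ attains equality in \eqref{eq:lower}. In particular, these conclusions hold under Conditions~\ref{c:size} and \ref{c:doa} when $\kappa<2$ and $k\to\infty$ slowly enough.
\end{theorem}

To first order, neither the unknown marginal laws nor the need to cover under all couplings adds any length to the oracle interval for the independent coupling.

\begin{remark}
Moving the center away from $\hat\tau$ matters. Suppose that every stratum is balanced and the treatment has no effect. Then $S'=-S$ and $\hat\tau-\tau=-2S'/n$. Every valid interval of the form $\hat\tau+J$, with $J$ nonrandom, therefore has length at least $2\lambda_n$.
\end{remark}

An analyst rarely knows on which side of two the tail index lies. The next theorem shows that validity does not require this knowledge. Let $\bar V$ be defined like $\hat V$, with $\hat Q_\ell$ replaced by the quantile function $Q_\ell$ of $W_\ell^{[k]}$.

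\begin{theorem}[Uniform validity]\label{thm:uniform}
(i) There are numbers $\delta_k\to0$, depending only on $k$, $C$ and $\alpha$, such that
\[
\pr(\tau\in\hat I)\ge1-\alpha-\delta_k
\]
for every $n$, every experiment satisfying Condition~\ref{c:size} and Condition~\ref{c:tail} at level $k$, and every coupling.

(ii) If these conditions hold with $k\to\infty$ and all tails are light, then the endpoints of $\hat I$ are $\hat\tau\pm\{z+o_P(1)\}\bar V^{1/2}/n$.
\end{theorem}

Part (i) allows tail indices that drift to two, and experiments in which the bulk and the extremes contribute equally. By Proposition~\ref{prop:doa}, one fixed $k$ gives asymptotic coverage at least $1-\alpha-\delta_k$ for all laws satisfying Condition~\ref{c:doa}, with no second-order assumption on the tails.

For part (ii), suppose that each group is a single stratum. Consider one with $n_1$ treated and $n_0$ control units. Without clipping, its two types contribute
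\[
(n_1+n_0)\Big[\frac{n_0}{n_1}\var\{Y(1)\}+\frac{n_1}{n_0}\var\{Y(0)\}+2\,\mathrm{cov}^U\{Y(1),Y(0)\}\Big]
\]
to $\bar V$, where $\mathrm{cov}^U$ is the co-monotonic covariance. So for fixed nondegenerate laws with more than two moments, and $k\to\infty$ with $k=n^{o(1)}$, the interval $\hat I$ is asymptotically the sharp variance interval of \citet{agl} and \citet{yzl}.

\section{Causal Bootstrap Based on Constant Effects}\label{sec:const}

Consider $M=n/2$ pairs with observed differences $X_1,\dots,X_M$. The usual variance estimator is $\hat\sigma^2_{\rm pair}=2\sum_m(X_m-\hat\tau)^2/(M-1)$ \citep{imai}. The paired bootstrap of \citet{yzl} imputes the constant effect $\hat\tau$ and randomizes again. This produces differences $\hat\tau\pm(X_m-\hat\tau)$ with independent fair signs. Let $\Psi_n$ be the distribution function of $n^{1/2}(\hat\tau-\tau)/\hat\sigma_{\rm pair}$ given the potential outcomes, and let $\Psi_n^*$ be its bootstrap version. Their interval uses the $\alpha/2$ and $1-\alpha/2$ quantiles of $\Psi_n^*$ in place of those of the standard normal distribution function $\Phi$.

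\begin{theorem}[Constant effects]\label{thm:pair}
Let the pairs be i.i.d.\ from a fixed law with a nonrandom constant effect. Suppose that $\pr(|X_1-\tau|>y)$ is regularly varying with index $-\kappa$, where $0<\kappa<2$. Then
\[
\sup_t|\Psi_n^*(t)-\Psi_n(t)|=o_P(1),\qquad \Big\{\sup_t|\Phi(t)-\Psi_n(t)|\Big\}^{-1}=O_P(1).
\]
The bootstrap interval has $r_n\to\alpha$ in probability and length $O_P(\lambda_n)$.
\end{theorem}

So the advantage over the normal approximation is of first order. Theorem~\ref{thm:pair} is the experimental counterpart of known facts about self-normalized sums and the wild bootstrap \citep{logan,cgt}. Its main role here is to verify the hypothesis of the next result.

\begin{theorem}[Exactness under no effect precludes validity]\label{thm:imposs}
Consider either i.i.d.\ pairs or a completely randomized experiment with i.i.d.\ units, with $N$ elements in all. Fix a law under which $Y_i(1)=Y_i(0)$, and call its coupling the no-effect coupling. Suppose that $\pr(|X_b|>y)$ is regularly varying with index $-\kappa$, where $0<\kappa<2$, and choose $d_n$ with $N\pr(|X_b|>d_n)\to1$. Let $I_n$ be any interval with $|I_n|=O_P(d_n/n)$. Then there are $c>0$ and couplings $H_n$ of the same marginal laws such that:
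\begin{itemize}
\item[(i)] under $H_n$, $\liminf_n\pr(r_n>\alpha+c)\ge c$;
\item[(ii)] if $r_n\to\alpha$ in probability under the no-effect coupling, then under $H_n$,
\[
\limsup_n\pr(\tau\in I_n)\le1-\alpha-c.
\]
\end{itemize}
\end{theorem}

Under Conditions~\ref{c:size} and \ref{c:doa}, $d_n/n$ is the order of $\lambda_n$. Part (ii) applies to the paired causal bootstrap for every $\kappa<2$ and every $\alpha<1/2$. It also applies to an inverted Fisher randomization test with any statistic, provided that its size tends to $\alpha$ and its interval has length $O_P(d_n/n)$. Part (i) shows that no interval of this order, including $\hat I$, has $r_n\le\alpha+o_P(1)$ under all couplings. This is why Theorem~\ref{thm:main} concerns $E(r_n)$.

\section{An Example}\label{sec:ex}

Undercoverage does not need an unusual coupling. Take a paired experiment in which all potential outcomes are independent, with $\pr\{Y_i(1)>y\}=\pr\{Y_i(0)>y\}=1/y$ for $y\ge1$.

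\begin{proposition}\label{prop:ex}
In this example, at nominal level $0.95$, the upper limit of the coverage is at most $0.85$ for the normal interval based on $\hat\sigma_{\rm pair}$, and at most $0.89$ for the paired causal bootstrap.
\end{proposition}

By Theorem~\ref{thm:main}, the coverage of $\hat I$ with slowly growing $k$ tends to $0.95$, here and under every other coupling of these marginal laws.

\section{Conclusion and future work}\label{sec:end}

Below tail index two, the sample average treatment effect admits an interval that is asymptotically shortest and asymptotically exact for every coupling, with coverage averaged over the population. Intervals of this order of length that reproduce the randomization error rate under no effect cannot be valid for every coupling.

The bound also bears on design. Consider complete randomization with treated fraction $\rho$, and symmetric outcomes whose absolute values have tails asymptotic to $c_1y^{-\kappa}$ under treatment and $c_0y^{-\kappa}$ under control. Then $\lambda_n$ is asymptotically proportional to $n^{1/\kappa-1}\{(1-\rho)c_1+\rho c_0\}^{1/\kappa}$. This is monotone in $\rho$, so for $c_1\ne c_0$ there is no interior optimum like Neyman's allocation.

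Several questions remain. We give no rate for $\delta_k$ and report no simulations. Convergence in Theorem~\ref{thm:main} should be expected to be slow when $\kappa$ is near two, and a data-driven choice of $k$ is open. We make no optimality claim outside Condition~\ref{c:heavy}. In particular, pooling unlike strata into one group can be wasteful when variances are finite. Covariates that predict the missing extremes, and dependence within strata of more than two units, lie outside our model.

\appendix
\section*{Supplementary Material}
\renewcommand{\thesubsection}{S\arabic{subsection}}

In Sections S1--S4 we condition on the assignment. The vectors $(X_b,X_b')$ are then independent, and their laws depend on the assignment only through a relabeling within strata.

\subsection{Proof of Proposition \ref{prop:doa}}

Fix a type, and write $N=N_\ell$ and $W=W_\ell$. Let $d_N$ be norming constants for sums of $N$ i.i.d.\ copies of $W$. We use the following classical facts \citep[Section XVII.5]{feller}. We have $d_N=N^{1/\kappa_\ell+o(1)}$ and $E|W|^p<\infty$ for $p<\kappa_\ell$. Also $N\pr(\xi W>yd_N)\to c_\xi y^{-\kappa_\ell}$ for $y>0$. Both constants $c_\xi$ vanish if $\kappa_\ell=2$, and at least one is positive otherwise.

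A sum of $N$ copies of $W$ equals the corresponding sum of copies of $W^{[1]}$ with probability at least $(1-2/N)^N\to e^{-2}$. The latter sum has variance at most $s^2$. The limit law has no atoms, so Chebyshev's inequality forces $d_N=O(s)$.

Fix $k$. If $c_\xi=0$, then $q(1/k)=o(d_N)$, and the tail is light for large $n$. If $c_\xi>0$, then $q(x)/d_N\to(c_\xi/x)^{1/\kappa_\ell}$ locally uniformly. In that case $q(k^2)\to\infty$, and by tightness the tail is Pareto with $\gamma=1/\kappa_\ell$ for large $n$. This proves the first claim. Hence Condition~\ref{c:tail} also holds along all sufficiently slow sequences $k_n\to\infty$.

Now let $\kappa<2$. Keep $k$ fixed and put $y=\max_\xi q_{\ell,\xi}(k)$. The type contributes at most $NE\min(W^2,y^2)$ to $\omega(k)$. If $\kappa_\ell<2$, Karamata's theorem gives
\[
NE\min(W^2,y^2)\sim\frac{2}{2-\kappa_\ell}\,y^2N\pr(|W|>y)\le C'k^{1-2/\kappa_\ell}s^2
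\]
for large $n$, with $C'$ free of $k$. If $\kappa_\ell=2$, take $p\in(\kappa,2)$. Then $y=O(n^{1/p})$, and the contribution is at most $Ny^{2-p}E|W|^p=O(n^{2/p})$. This is $o(s^2)$, because $s\ge n^{1/\kappa-o(1)}$. So $\lim_k\limsup_n\omega(k)/s^2=0$. Since $\omega$ is nonincreasing, $\omega(k_n)/s^2\to0$ whenever $k_n\to\infty$. \qed

\subsection{Separating the bulk from the extremes}

In Sections S2--S4, we consider an arbitrary sequence of experiments and couplings satisfying Conditions~\ref{c:size} and \ref{c:tail} with $k\to\infty$. By passing to subsequences, we may assume that the types, and the labeling of tails as light or Pareto, do not change. For a given tail, write $a=q(1)$, $u=q(k)$ and $w=w_\ell$. For a Pareto tail,
\begin{equation}\label{eq:par}
q(x)=u(k/x)^\gamma\{1+O(k^{-1/2})\}\quad\text{uniformly for }1/k\le x\le k^2.
\end{equation}
We use twice that a median $m_0$ of a variable $W$ satisfies $E(W-m_0)^2\le2\var(W)$.

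\begin{lemma}\label{lem:scale}
For every tail, $ku^2=o(s^2)$ and $\int_0^kq(x\vee1)^2\dd x=O(s^2)$. In particular, $a=O(s)$. For a light tail, the integral is $o(s^2)$.
\end{lemma}

\begin{proof}
For a light tail, both quantities are at most $k^{-5}s^2$. Consider a Pareto tail. The positive part of $\xi W_\ell^{[1]}$ is distributed as $q(x\vee1)$, with $x$ uniform on $(0,N_\ell)$. Every median of $\xi W_\ell^{[1]}$ is at most $q(k^2)$, because $k^2/N_\ell<1/2$. For large $k$, \eqref{eq:par} gives $q(k^2)\le q(k^{3/2})/2$. Hence
\[
2s^2\ge\int_0^{k^2}\{q(x\vee1)-q(k^2)\}^2\dd x\ge\frac14\int_0^{k^{3/2}}q(x\vee1)^2\dd x .
\]
This bounds the integral in the lemma. Next, $(k/x)^{2\gamma}\ge k/x$ on $[k^{1/2},k]$ if $\gamma\ge1/2$, and on $[k,k^{3/2}]$ if $\gamma\le1/2$. By \eqref{eq:par}, the last integral is therefore at least $ku^2(\log k)/8$ for large $k$. So $ku^2=O(s^2/\log k)$.
\end{proof}

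For $b$ of type $\ell$, let $\bar X_b$ be $X_b$ clipped at the thresholds $q(k)$ of type $\ell$. Let $\bar X_b'$ be $X_b'$ clipped at those of type $\ell'$. Define
\[
B=\sum_b\big(\bar X_b'-w_{\ell(b)}\bar X_b\big),\qquad T=\sum_b\big(X_b'-\bar X_b'\big),\qquad
T^\circ=\sum_{\text{Pareto tails}}\xi\sum_{j=1}^Ku\big(U_j^{-\gamma}-1\big).
\]
Here $T^\circ$ uses the same $K$ and $U_j$ as $T^*$, and is independent of the data. By \eqref{eq:split},
\begin{equation}\label{eq:dec}
n(\tau-\tilde\tau)=T+B+\sum_bw_{\ell(b)}\big(\bar X_b-\tilde X_b\big).
\end{equation}

\begin{lemma}\label{lem:tail}
(a) $\sum_b|\tilde X_b-\bar X_b|=o_P(s)$. (b) $T^*-T^\circ=o_P(s)$. (c) Copies of $T$ and $T^\circ$ can be constructed on one probability space so that their difference is $o_P(s)$.
\end{lemma}

\begin{proof}
\emph{Light tails.} With probability $1-O(1/k)$, no observed or missing value in the tail exceeds $q(1/k)\le k^{-3}s$. The sum in (a), $T$ and $T^*$ each receive $O_P(k)$ nonzero terms from this tail. On that event, each term is at most $k^{-2}s$ in absolute value. So light tails contribute $o_P(s)$ to all three.

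\emph{Poisson approximation.} Let $X$ be an observed value of type $\ell$, or a missing value of type $\ell'$. Give it the randomized rank $\varrho=F_\ell(X-)+U'\{F_\ell(X)-F_\ell(X-)\}$, with a fresh uniform variable $U'$. Within each of these two collections, the average law of $\varrho$ is uniform. Define the \emph{depth} of $X$ as $N_\ell(1-\varrho)$ in the upper tail and $N_\ell\varrho$ in the lower tail. Almost surely, a value of depth $x$ in tail $(\ell,\xi)$ satisfies $\max(\xi X,0)=q(x)$.

Form the point process of the depths in $(0,2k]$ of the observed values, with one copy of this interval for each Pareto tail. Its mean measure is Lebesgue measure. Element $b$ contributes at most one point, since $N_\ell>4k$. It does so with probability $p_b\le2k^{-2}$, by Condition~\ref{c:tail}(ii) and because $q(2k)>q(k^2)$ for large $k$. Replacing each Bernoulli count by a Poisson count with the same mean costs at most $p_b^2$ in total variation \citep{lecam}. So the process is within $\sum_bp_b^2=O(1/k)$ of independent unit-rate Poisson processes, one for each Pareto tail.

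Each missing value has the law of an observed value of the partner type in its stratum. The same argument therefore applies to the missing values, with rate $w$ in place of $1$. We use the two approximations separately, so the coupling plays no role.

\emph{Part (a).} Let $\Gamma_1<\Gamma_2<\cdots$ be unit-rate Poisson arrival times. With probability tending to one, $1/k\le\Gamma_1$ and $\Gamma_{k+1}\le2k$. We may thus take $R_j=q(\Gamma_j)$ for $j\le k+1$. We have $\Gamma_{k+1}/k=1+O_P(k^{-1/2})$, and $\sum_{j\le k}\log(\Gamma_{k+1}/\Gamma_j)$ is distributed as a sum of $k$ independent standard exponential variables. By \eqref{eq:par},
\begin{equation}\label{eq:hill}
\hat u/u-1=O_P(k^{-1/2}),\qquad\hat\gamma-\gamma=O_P(k^{-1/2}),\qquad a/R_1=O_P(1).
\end{equation}
Only $O_P(k)$ observations exceed $\min(u,\hat u)$. So the tail contributes $O_P(k|\hat u-u|)=O_P(k^{1/2}u)$ to the sum in (a). This is $o_P(s)$ by Lemma~\ref{lem:scale}.

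\emph{Parts (b) and (c).} By the Poisson approximation, we may take the contribution of each Pareto tail to $T$ to be $\xi\sum_{j\le K}\{q(kU_j)-u\}$. Fix $\epsilon\in(0,1)$. With probability at least $1-C\epsilon$, all $U_j\ge\epsilon/k$, and we work on this event. By \eqref{eq:par} and \eqref{eq:hill}, uniformly in $j$,
\begin{equation}\label{eq:term}
\big|q(kU_j)-uU_j^{-\gamma}\big|+\big|\hat u(U_j^{-\hat\gamma}-1)-u(U_j^{-\gamma}-1)\big|
\le O_P(k^{-1/2})\,uU_j^{-\gamma}\log(e/U_j).
\end{equation}
Since $uk^\gamma/a\to1$, it follows that $\max_j\hat uU_j^{-\hat\gamma}=O_P(a)$. So the cap $kR_1$ is inactive with probability tending to one. Also,
\[
U_j^{-\gamma}\le U_j^{-3/4}\{1+(k/\epsilon)^{\gamma-3/4}\},\qquad E\sum_{j\le K}U_j^{-3/4}\log(e/U_j)=O(k).
\]
The sum of \eqref{eq:term} over $j$ is therefore $O_P(k^{1/2}u+k^{-1/4}a)$, which is $o_P(s)$ by Lemma~\ref{lem:scale}. Letting $\epsilon\to0$ completes the proof.
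\end{proof}

\begin{lemma}\label{lem:var}
We have $E(B)=0$ and $\var(B)\le\bar V$. The quantity $\bar V$ lies between two positive multiples of $\omega(k)$ that depend only on $C$. Finally, $\hat V^{1/2}-\bar V^{1/2}=o_P(s)$.
\end{lemma}

\begin{proof}
With $\mu_\ell=E(W_\ell^{[k]})$, we have $E(B)=\sum_\ell(N_\ell\mu_{\ell'}-N_{\ell'}\mu_\ell)=0$. Type $\ell$ contributes to $\var(B)$ at most $N_\ell$ times the variance of $\bar X_b'-w_\ell\bar X_b$ for a uniformly chosen element $b$ of that type. For such an element, $\bar X_b'$ and $\bar X_b$ have quantile functions $Q_{\ell'}$ and $Q_\ell$. By the Fr\'echet--Hoeffding bound, as in \citet{agl}, their covariance is at least that of $Q_{\ell'}(1-U)$ and $Q_\ell(U)$. This gives $\var(B)\le\bar V$. That minimal covariance is nonpositive, which gives the lower bound on $\bar V$. The Cauchy--Schwarz inequality gives the upper bound.

By the triangle inequality, the last claim follows if $N_\ell\|\hat Q_\ell-Q_\ell\|_{L^2(0,1)}^2=o_P(s^2)$. Sorting does not increase Euclidean distance, so Lemma~\ref{lem:tail}(a) lets us compute $\hat Q_\ell$ from the $\bar X_b$ instead. Let $\hat F$ be their empirical distribution function. Let $\bar F$ and $m_0$ be the distribution function and a median of $W_\ell^{[k]}$.

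The increasing function $\varphi(y)=(y-m_0)|y-m_0|$ satisfies $(y-y')^2\le2|\varphi(y)-\varphi(y')|$. Hence
\[
\|\hat Q_\ell-Q_\ell\|^2_{L^2(0,1)}\le4\int|y-m_0|\,|\hat F(y)-\bar F(y)|\dd y .
\]
The integrand vanishes outside the clipping range, whose length we call $h$. Put $p=\min(\bar F,1-\bar F)$. Independence gives $\var(\hat F)\le p/N_\ell$, and so
\[
E|\hat F-\bar F|\le(p/N_\ell)^{1/2}\le k^{-1/2}p+k^{1/2}/N_\ell .
\]
Moreover, $\int|y-m_0|p(y)\dd y\le E(W_\ell^{[k]}-m_0)^2/2\le\var(W_\ell^{[k]})$. Therefore
\[
N_\ell\,E\|\hat Q_\ell-Q_\ell\|_{L^2(0,1)}^2\le4k^{-1/2}s^2+4k^{1/2}h^2,
\]
which is $o(s^2)$ by Lemma~\ref{lem:scale}.
\end{proof}

\subsection{Limit laws}

The next lemma is the key step. It shows that the coupling affects the limit only through the variance of the bulk.

\begin{lemma}\label{lem:limit}
Every subsequence has a further subsequence along which, for some constants $c_n$,
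\[
\frac{\var(B)}{s^2}\to v_0,\quad\frac{\bar V}{s^2}\to\bar v,\quad
\frac{T^\circ-c_n}{s}\tod L,\quad\Big(\frac{T-c_n}s,\frac Bs\Big)\tod(L,v_0^{1/2}\zeta).
\]
Here $v_0\le\bar v<\infty$, and $\zeta$ is standard normal and independent of $L$. One of two cases holds:
\begin{itemize}
\item[(I)] $L$ is a sum of finitely many, and at least one, independent nondegenerate stable variables, normal variables being allowed;
\item[(II)] $L=0$ and $\bar v>0$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:var} and $\omega(k)\le s^2$, we may assume that the first two limits exist.

\emph{The extremes.} For a Pareto tail, $\sum_{j\le K}u(U_j^{-\gamma}-1)/s$ is compound Poisson. Its L\'evy measure $\nu_n$ is the image of $w\dd x$ on $(0,k)$ under $f_n(x)=u\{(k/x)^\gamma-1\}/s$. Pass to a subsequence with $(\gamma,w,a/s)\to(\gamma_0,w_0,a_0)$. Since $u/s\to0$, for each $y>0$,
\[
\nu_n(y,\infty)=w\Big(\frac{uk^\gamma}{u+sy}\Big)^{1/\gamma}\to w_0(a_0/y)^{1/\gamma_0}=:\nu(y,\infty).
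\]
By \eqref{eq:par} and Lemma~\ref{lem:scale}, $\int(1\wedge y^2)\dd\nu_n\le w+w\int_1^kf_n^2=O(1)$. So along a further subsequence, the finite measures $(1\wedge y^2)\nu_n$ converge weakly to $(1\wedge y^2)\nu$ plus an atom of some mass $g\ge0$ at zero.

The function $(e^{\ii ty}-1-\ii t\sin y)/(1\wedge y^2)$ is bounded and continuous in $y$, with value $-t^2/2$ at zero. So the compound Poisson variable converges, after centering, to the infinitely divisible law with normal variance $g$ and L\'evy measure $\nu$. If $a_0>0$, the finiteness of $\int(1\wedge y^2)\dd\nu$ forces $\gamma_0>1/2$, and $\nu$ is the L\'evy measure of a stable law. The tails enter $T^\circ$ independently, so $(T^\circ-c_n)/s\tod L$. By Lemma~\ref{lem:tail}(c), the same holds for $T$.

Case (I) holds unless $g=a_0=0$ for every Pareto tail. In the remaining case we can choose $c_n$ so that $L=0$. Then $f_n\le1$ on $[1,k]$ eventually, and so $\int_1^kf_n^2\to0$. Since $q\le2(sf_n+u)$ on $[1,k]$, Lemma~\ref{lem:scale} gives $\int_0^kq(x\vee1)^2\dd x=o(s^2)$ for every tail. Hence $N_\ell E(W_\ell^{[1]}-W_\ell^{[k]})^2=o(s^2)$ for each type. It follows that $\omega(k)/s^2\to1$, and $\bar v>0$ by Lemma~\ref{lem:var}.

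\emph{The bulk and independence.} Let $\beta_b$ be the centered $b$th summand of $B/s$, and let $t_b$ be the $b$th summand of $T/s$. By Lemma~\ref{lem:scale}, $\max_b\|\beta_b\|_\infty=o(k^{-1/2})$. Lindeberg's theorem gives $B/s\tod v_0^{1/2}\zeta$.

We have $\sum_b\pr(t_b\ne0)=O(k)$, and
\[
\sum_bE(1\wedge t_b^2)\le\sum_{\text{tails}}w\Big\{1+s^{-2}\int_1^kq(x)^2\dd x\Big\}=O(1).
\]
By the Cauchy--Schwarz inequality, $\sum_bE(1\wedge|t_b|)=O(k^{1/2})$. Now fix real $x$ and $y$. Subtracting $1$ from each exponential leaves the difference below unchanged. So, whatever the coupling,
\[
\big|Ee^{\ii x\beta_b+\ii yt_b}-Ee^{\ii x\beta_b}\,Ee^{\ii yt_b}\big|\le2|x|\,\|\beta_b\|_\infty\,E(2\wedge|yt_b|).
\]
The sum of these bounds over $b$ is $o(k^{-1/2})\,O(k^{1/2})=o(1)$. Since the elements are independent, the joint characteristic function of $(B/s,T/s)$ differs by $o(1)$ from the product of the marginal ones.
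\end{proof}

\begin{lemma}\label{lem:shape}
A variable $L$ as in case (I) has a bounded, continuous and unimodal density. Fix $\lambda>0$ and $p\in(0,1)$, and put $g(x)=\pr(x\le L\le x+\lambda)$. If $x_1<x_2$ and $g(x_1),g(x_2)\ge p$, then $g\{(x_1+x_2)/2\}>p$.
\end{lemma}

\begin{proof}
The characteristic function $\phi$ of $L$ is integrable, so $L$ has a bounded continuous density $f$. Stable laws and their convolutions are self-decomposable, and every self-decomposable law on the line is unimodal \citep{yamazato}.

We first show that $f$ vanishes on any interval where it is constant. If some component has index at least one, then $\phi$ decays exponentially and $f$ is real analytic on $\mathbb R$. Otherwise, after a shift, $\phi(y)=\exp(-\sum_jb_jy^{\kappa_j})$ for $y>0$, with $\mathrm{Re}\,b_j>0$. Rotate the ray of integration in $f(x)=\pi^{-1}\mathrm{Re}\int_0^\infty e^{-\ii xy}\phi(y)\dd y$ through a small angle, downward for $x>0$ and upward for $x<0$. This shows that $f$ is real analytic on each open half-line. In both cases, constancy on an interval extends to a half-line, so the constant is zero.

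Let $m_0$ be a mode. The derivative $g'(x)=f(x+\lambda)-f(x)$ is nonnegative for $x\le m_0-\lambda$, nonincreasing on $[m_0-\lambda,m_0]$, and nonpositive for $x\ge m_0$. So $g$ is unimodal. If the conclusion fails, then $g=p$ on an open interval, which we may take inside one of these three regions. On that interval, $f(x)=f(x+\lambda)$.

In an outer region, $f$ is then constant on $[x,x+\lambda]$, hence zero there, and $p=0$. In the middle region, $f(x)$ is nondecreasing and $f(x+\lambda)$ is nonincreasing. Both are then constant, hence zero, and unimodality gives $p=1$. Either conclusion contradicts $0<p<1$.
\end{proof}

\begin{lemma}\label{lem:J}
Along the subsequence of Lemma~\ref{lem:limit}, there is a unique shortest closed interval $J$ such that
\[
G(J):=\inf_{0\le v\le\bar v}\pr(L+v^{1/2}\zeta\in J)\ge1-\alpha .
\]
The endpoints of $\hat J_0=(\hat J-c_n)/s$ converge in probability to those of $J$.
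\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail}(b), and because $T^\circ$ is independent of the data, the conditional law of $(T^*-c_n)/s$ converges weakly in probability to that of $L$. By Lemma~\ref{lem:var}, $\hat V/s^2\to\bar v$ in probability.

\emph{Case (I).} Since $L$ has a bounded density, $\pr(x\le L+v^{1/2}\zeta\le y)$ is Lipschitz in $(x,y,v^{1/2})$. So the infimum is attained, $G$ is continuous, and a shortest $J$ exists. Suppose that there were two. Applying Lemma~\ref{lem:shape} to each $L+v^{1/2}\zeta$ gives $G>1-\alpha$ for the interval halfway between them. That interval could be shortened, a contradiction.

The conditional convergence holds in Kolmogorov distance, which convolution does not increase. So the bootstrap version of $G$ converges to $G$ in probability, uniformly over intervals. Each law involved has a density that is positive in the interior of its support, which is an interval. Enlarging $J$ by any $\epsilon>0$ at both ends therefore makes $G>1-\alpha$. Consequently,
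\[
|\hat J_0|\le|J|+o_P(1),\qquad G(\hat J_0)\ge1-\alpha-o_P(1).
\]
Intervals of bounded length with $G\ge(1-\alpha)/2$ form a compact family. Continuity of $G$ and uniqueness of $J$ now give the convergence.

\emph{Case (II).} Here $J=[-z\bar v^{1/2},z\bar v^{1/2}]$. For each $\epsilon>0$, the enlargement of $J$ by $\epsilon$ meets the rescaled constraints of Step 4 with probability tending to one. So $|\hat J_0|\le|J|+o_P(1)$. The constraint at $v=\hat V$ shows that the normal law with variance $\bar v$ gives $\hat J_0$ mass at least $1-\alpha-o_P(1)$. Since $J$ is the unique shortest interval of mass $1-\alpha$ for this law, the convergence follows as before.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower}--\ref{thm:uniform}}

By \eqref{eq:dec} and Lemmas~\ref{lem:tail}(a) and \ref{lem:limit}, $\{n(\tau-\tilde\tau)-c_n\}/s\tod L+v_0^{1/2}\zeta$ along the subsequence. In both cases, the limit has no mass at the endpoints of $J$. The interval $J$ is nonrandom, so Lemma~\ref{lem:J} and Slutsky's theorem give
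\begin{equation}\label{eq:cov}
\pr(\tau\in\hat I)\to\pr(L+v_0^{1/2}\zeta\in J)\ge1-\alpha .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\delta_k$ be the supremum of $\max\{1-\alpha-\pr(\tau\in\hat I),0\}$ over all experiments and couplings allowed at level $k$. If $\delta_k$ did not tend to zero, some sequence with $k\to\infty$ would have coverage bounded above by a number less than $1-\alpha$. This contradicts \eqref{eq:cov} and proves (i).

If all tails are light, then $T^\circ=0$, and case (II) holds with $c_n=0$. Also, $n(\hat\tau-\tilde\tau)=\sum_bw_{\ell(b)}(X_b-\tilde X_b)$ has $O(k)$ nonzero terms, whose maximum is $O_P(k^{-3}s)$. Lemma~\ref{lem:J} now gives (ii) along a subsequence of every subsequence, and hence along the whole sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any sequence of couplings, and a subsequence as in Lemma~\ref{lem:limit}. Condition~\ref{c:heavy} and Lemma~\ref{lem:var} give $\bar v=v_0=0$. So case (I) holds, and $J$ is the shortest interval of probability at least $1-\alpha$ for $L$. By continuity, $\pr(L\in J)=1-\alpha$, so \eqref{eq:cov} holds with equality. The couplings and the initial subsequence were arbitrary, which proves the uniform statement about coverage.

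Next, $S'=T+\sum_b\bar X_b'$, and the last sum has variance at most $C\omega(k)=o(s^2)$. Hence $(S'-c_n')/s\tod L$ for some constants $c_n'$. It follows that, uniformly in $x\ge0$,
\begin{equation}\label{eq:conc}
\sup_y\pr(y\le S'/s\le y+x)\to\Lambda(x):=\sup_y\pr(y\le L\le y+x).
\end{equation}
The density of $L$ is unimodal, so $\Lambda(x)$ is the integral over $[0,x]$ of its decreasing rearrangement. Thus $\Lambda$ is concave and continuous, tends to one, and is strictly increasing while it is below one. Since $\Lambda(|J|)=1-\alpha$, \eqref{eq:conc} gives $n\lambda_n/s\to|J|>0$. By Lemma~\ref{lem:J}, $|\hat I|/\lambda_n\to1$ in probability. The last sentence of the theorem follows from Proposition~\ref{prop:doa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The law of $|I_n|$ does not depend on the coupling, so we may work under the independent coupling. Suppose that \eqref{eq:lower} fails. Then there are $\delta>0$ and $n_1<n_2<\cdots$ with $E\min(|I_{n_j}|/\lambda_{n_j},j)\le1-\delta$. Pass to a further subsequence on which \eqref{eq:conc} holds and $n\lambda_n/s\to|J|$.

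By concavity, $\Lambda(x|J|)\le1-\alpha+c(x-1)$ for all $x\ge0$ and some $c$. We have $c>0$, because $\Lambda$ tends to one. Put $A=1+\alpha/c$. Since $\Lambda\le1$,
\[
\Lambda(x|J|)\le1-\alpha+c\{\min(x,A)-1\}.
\]
Under the independent coupling, $S'$ is independent of the data. Also, $\tau\in I_n$ exactly when $S'\in nI_n-S$. Conditioning on the data gives
\[
\pr(\tau\in I_n)\le E\,\Lambda\big(|J|\,|I_n|/\lambda_n\big)+o(1)\le1-\alpha-c\delta+o(1)
\]
along the subsequence. This contradicts the assumed coverage.
\end{proof}

\subsection{Proofs for Sections \ref{sec:const} and \ref{sec:ex}}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Put $D_m=X_m-\tau$ and $\hat D_m=X_m-\hat\tau$. Given the potential outcomes, the $|D_m|$ are fixed, and their signs are independent and fair. Let $e=D/\|D\|$ and $\hat e=\hat D/\|\hat D\|$, with the Euclidean norm. Let $\eta_m$ be independent fair signs, and let
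\[
h_M(x)=x\{(M-1)/(M-x^2)\}^{1/2},
\]
an increasing function. Then $\Psi_n$ and $\Psi_n^*$ are the distribution functions, over $\eta$, of $h_M(\sum_m\eta_me_m)$ and $h_M(\sum_m\eta_m\hat e_m)$.

Given the potential outcomes, $E\|\hat D-D\|^2=\|D\|^2/M$. Hence $\|\hat e-e\|^2=O_P(1/M)$. If $j$ coordinates of $e$ exceed $\epsilon$ in absolute value, then $\sum_m\eta_me_m$ falls in any interval of length $2\epsilon$ with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$ \citep{erdos}. On that event, Chebyshev's inequality gives
\[
\sup_t|\Psi_n^*(t)-\Psi_n(t)|\le j^{-1/2}+\|\hat e-e\|^2/\epsilon^2 .
\]
Choose $d_n$ with $M\pr(|D_1|>d_n)\to1$. Regular variation with $\kappa<2$ gives $\|D\|=O_P(d_n)$. The $j$th largest $|D_m|/d_n$ converges in law to a strictly positive variable. So for each $j$, the event above has probability near one when $\epsilon$ is small and $n$ is large. This proves the first claim. It also shows that the largest atom of $\Psi_n$ is $o_P(1)$. Together, these two facts give $r_n\to\alpha$ in probability.

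If $\max_m|e_m|\ge\epsilon$, then $\sum_m\eta_me_m$ has fourth moment at most $3-2\epsilon^4$ and sixth moment at most $15$. By uniform integrability, such laws stay at a positive Kolmogorov distance from $\Phi$, depending only on $\epsilon$. Since $h_M$ tends to the identity locally uniformly, the second claim follows.

By Hoeffding's inequality, the two bootstrap quantiles are at most
\begin{equation}\label{eq:hoef}
\{2\log(2/\alpha)\}^{1/2}+o(1)
\end{equation}
in absolute value. Also, $n^{1/2}\hat\sigma_{\rm pair}\le\{2+o(1)\}\|D\|$. So the length is $O_P(d_n/n)$. Finally, $(S'-M\tau)/d_n$ has a nondegenerate stable limit, so $\lambda_n$ has order $d_n/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imposs}]
Put $\epsilon=(1-2\alpha)/4$. Choose $A$ with $\limsup_n\pr(n|I_n|>Ad_n)\le\epsilon$. Then choose $\theta$ so large that $\kappa A/\theta\le\epsilon$ and $\mu:=\theta^{-\kappa}\le2\epsilon$. Call a half \emph{large} if its value exceeds $\theta d_n$ in absolute value, and \emph{small} otherwise. Under the no-effect coupling, $X_b'=-X_b$. So the two halves of an element are large together, with a probability $p$ that satisfies $Np\to\mu$.

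Define $H_n$ as follows. Draw one element from the no-effect law conditioned to be small, and independently another conditioned to be large. With probability $1-2p$, use the small element. With probability $p$, use the first half of the large element and the second half of the small one. With probability $p$, do the reverse. Each half keeps its marginal law, and pairs remain exchangeable.

Work under $H_n$. Let $\mathcal G$ be the event that some half is large. It is determined by the potential outcomes, and $\pr(\mathcal G)\le2Np$. Let $\mathcal E_b\subset\mathcal G$ be the event that the missing half of element $b$ is large. Given the assignment, the events $\mathcal E_b$ are independent, each with probability $p$.

Given $\mathcal E_b$, the law of the data has density at most $1/(1-p)$ with respect to its unconditional law. Also, given $\mathcal E_b$ and the assignment, $X_b'$ is independent of the observed outcomes and of the other missing values. By regular variation, the conditional law of $|X_b'|/(\theta d_n)$ converges in Kolmogorov distance to a Pareto law whose density is at most $\kappa$. So $X_b'$ falls in any given interval of length $Ad_n$ with conditional probability at most $\kappa A/\theta+o(1)$. By \eqref{eq:split},
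\[
\pr(\tau\in I_n\mid\mathcal E_b)\le2\epsilon+o(1),
\]
uniformly in $b$. It follows that
\[
E(r_n1_{\mathcal G})\ge\pr\Big(\bigcup_b\mathcal E_b\Big)-\sum_b\pr(\mathcal E_b,\ \tau\in I_n)
\ge1-e^{-\mu}-2\epsilon\mu-o(1)\ge(1-3\epsilon)\mu-o(1).
\]
Since $1-3\epsilon=2\alpha+\epsilon$ and $\pr(\mathcal G)\le2\mu+o(1)$,
\begin{equation}\label{eq:excess}
\liminf_nE\{(r_n-\alpha)1_{\mathcal G}\}\ge\epsilon\mu .
\end{equation}
Put $c=\epsilon\mu/2$. The expectation in \eqref{eq:excess} is at most $c+\pr(r_n>\alpha+c)$, which proves (i).

Given the complement $\mathcal G^c$, the potential outcomes follow the no-effect law conditioned on having no large element. Under the no-effect law, that event has probability $(1-p)^N\to e^{-\mu}>0$. Since $r_n$ is a function of the potential outcomes alone, the hypothesis of (ii) gives $E\{(r_n-\alpha)1_{\mathcal G^c}\}\to0$ under $H_n$. Adding \eqref{eq:excess} proves (ii).
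\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
The values $X_m$ and $X_m'$ are i.i.d.\ and symmetric, with $M\pr(|X_1|>ny)\to1/y$. For $t>0$,
\[
\int_0^\infty\frac{1-\cos ty}{y^2}\dd y=\frac{\pi t}2,\qquad\int_0^\infty\frac{1-e^{-ty^2}}{y^2}\dd y=(\pi t)^{1/2}.
\]
So $S'/n$ converges to a centered Cauchy law with scale $\pi/2$, and $\|X\|^2/n^2\tod\pi/(2\zeta^2)$.

Consider an interval whose studentized critical values are at most $c+o(1)$ in absolute value. Its half-length is at most $\{2c+o(1)\}\|X\|/n$. The sum $S'$ is independent of the data, and among intervals of a given length, the centered one has the largest Cauchy probability. Using $\arctan x\ge x-x^3/3$ for $x\ge0$,
\[
\liminf_n\pr(\tau\notin I_n)\ge\frac2\pi E\arctan\Big\{\frac{(\pi/2)^{1/2}|\zeta|}{2c}\Big\}\ge\frac1{\pi c}-\frac1{12c^3}.
\]
For the normal interval, $c=1.96$ makes the right side exceed $0.151$. For the bootstrap, \eqref{eq:hoef} holds for any data and allows $c=2.717$, which makes it exceed $0.112$.
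\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aronow et~al.(2014)]{agl} Aronow, P.~M., Green, D.~P., and Lee, D.~K.~K. (2014). Sharp bounds on the variance in randomized experiments. \emph{Ann. Statist.}, 42:850--871.

\bibitem[Athey et~al.(2023)]{athey} Athey, S., Bickel, P.~J., Chen, A., Imbens, G.~W., and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. \emph{J. R. Stat. Soc. B}, 85:1615--1638.

\bibitem[Brennan et~al.(2025)]{brennan} Brennan, J., Lahaie, S., Javanmard, A., Doudchenko, N., and Pouget-Abadie, J. (2025). Integer programming for generalized causal bootstrap designs. \emph{Proc. ICML}. arXiv:2410.21464.

\bibitem[Caughey et~al.(2023)]{caughey} Caughey, D., Dafoe, A., Li, X., and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{J. R. Stat. Soc. B}, 85:1471--1491.

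\bibitem[Cavaliere et~al.(2013)]{cgt} Cavaliere, G., Georgiev, I., and Taylor, A.~M.~R. (2013). Wild bootstrap of the sample mean in the infinite variance case. \emph{Econometric Rev.}, 32:204--219.

\bibitem[Chen et~al.(2026)]{ckw} Chen, X., Kiesel, J.~W., and Woody, J.~R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

\bibitem[Cohen and Fogarty(2022)]{cohen} Cohen, P.~L. and Fogarty, C.~B. (2022). Gaussian prepivoting for finite population causal inference. \emph{J. R. Stat. Soc. B}, 84:295--320.

\bibitem[Cs\"org\H{o} et~al.(1988)]{chm} Cs\"org\H{o}, S., Haeusler, E., and Mason, D.~M. (1988). A probabilistic approach to the asymptotic distribution of sums of independent, identically distributed random variables. \emph{Adv. Appl. Math.}, 9:259--333.

\bibitem[Davidson and Flachaire(2007)]{df} Davidson, R. and Flachaire, E. (2007). Asymptotic and bootstrap inference for inequality and poverty measures. \emph{J. Econometrics}, 141:141--166.

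\bibitem[Erd\H{o}s(1945)]{erdos} Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902.

\bibitem[Feller(1971)]{feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley.

\bibitem[Freidling(2026)]{freidling} Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

\bibitem[Hill(1975)]{hill} Hill, B.~M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.}, 3:1163--1174.

\bibitem[Imai(2008)]{imai} Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. \emph{Stat. Med.}, 27:4857--4873.

\bibitem[Imbens and Menzel(2021)]{im} Imbens, G. and Menzel, K. (2021). A causal bootstrap. \emph{Ann. Statist.}, 49:1460--1488.

\bibitem[Johansson(2003)]{johansson} Johansson, J. (2003). Estimating the mean of heavy-tailed distributions. \emph{Extremes}, 6:91--109.

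\bibitem[Le~Cam(1960)]{lecam} Le~Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.}, 10:1181--1197.

\bibitem[Logan et~al.(1973)]{logan} Logan, B.~F., Mallows, C.~L., Rice, S.~O., and Shepp, L.~A. (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.}, 1:788--809.

\bibitem[M\"uller(2019)]{mueller19} M\"uller, U.~K. (2019). Refining the central limit theorem approximation via extreme value theory. \emph{Statist. Probab. Lett.}, 155. arXiv:1802.00762.

\bibitem[M\"uller(2020)]{mueller20} M\"uller, U.~K. (2020). A more robust t-test. arXiv:2007.07065.

\bibitem[Neyman(1923)]{neyman} Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} (1990), 5:465--472.

\bibitem[Peng(2001)]{peng} Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.}, 52:255--264.

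\bibitem[Robins(1988)]{robins} Robins, J.~M. (1988). Confidence intervals for causal parameters. \emph{Stat. Med.}, 7:773--785.

\bibitem[Rubin(1978)]{rubin} Rubin, D.~B. (1978). Bayesian inference for causal effects: the role of randomization. \emph{Ann. Statist.}, 6:34--58.

\bibitem[Sandoval et~al.(2026)]{sandoval} Sandoval, R.~J., Balakrishnan, S., Feller, A., Jordan, M.~I., and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

\bibitem[Sekhon and Shem-Tov(2021)]{sekhon} Sekhon, J.~S. and Shem-Tov, Y. (2021). Inference on a new class of sample average treatment effects. \emph{J. Amer. Statist. Assoc.}, 116:798--804.

\bibitem[Wu and Ding(2021)]{wuding} Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. \emph{J. Amer. Statist. Assoc.}, 116:1898--1913.

\bibitem[Yamazato(1978)]{yamazato} Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.}, 6:523--531.

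\bibitem[Yu et~al.(2024)]{yzl} Yu, H., Zhu, K., and Liu, H. (2024). Sharp variance estimator and causal bootstrap in stratified randomized experiments. arXiv:2401.16667.

\end{thebibliography}
\end{document}
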